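# MATRICES ON WHICH MURTY'S METHOD COUNTS IN GRAY CODE WHILE LEMKE'S METHOD IS QUASI-POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrices of Murty and Fathi, studied by Cottle, can each make both Lemke's method and Murty's largest-index method visit all $2^n$ complementary bases in Gray code order. We ask whether a matrix that is this bad for one method must be bad for the other. In one direction it must. In the other, we prove the existence of triangular P-matrices, and of symmetric positive definite matrices, on which Murty's method takes $2^n-1$ pivots for the right-hand side $(-1,\dots,-1)$, while no line meets the interiors of more than $\exp(O(\log^3 n))$ complementary cones. On these matrices Lemke's method, with degeneracy resolved lexicographically, takes quasi-polynomially many pivots for every right-hand side and every positive covering vector. As a consequence, there are cubes with the Klee–Minty monotone path all of whose planar shadows have quasi-polynomially many vertices.

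## 1. Introduction.

Let $M\in R^{n\times n}$ be a P-matrix, that is, one with positive principal minors. For each $q\in R^n$ the linear complementarity problem $(q,M)$,

$$w-Mz=q,\qquad w\ge 0,\quad z\ge 0,\qquad z^Tw=0,$$

has exactly one solution [18]. It can be found by Lemke's method [13] or by Murty's largest-index method [15], [16]. As in [6], we call these methods I and II.

Murty [16] showed that, for suitable right-hand sides, both methods visit all $2^n$ complementary bases of the matrix $M(n)$ which has 1 on the diagonal, 2 below it and 0 above it. Fathi [7] did the same with a symmetric positive definite matrix. Cottle [6] discovered that in all four cases the bases appear in the order of the reflected Gray code.

In each example, then, a single matrix defeats both methods. Does this have to happen? In particular, if method II counts in Gray code on some problem with matrix $M$, must there be a right-hand side and a covering vector for which method I takes exponentially many pivots on $M$?

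Our main result is that there need not be. An inverse polynomial perturbation of $M(n)$ can leave Murty's run of method II unchanged, and yet limit method I to $\exp(O(\log^3 n))$ pivots. The bound holds even when the right-hand side and covering vector are chosen with full knowledge of the perturbation. The same gap occurs for symmetric positive definite matrices. The construction is probabilistic, and its constants are large, so the result is an asymptotic one. We also give a short proof that a full Gray code run of method I always yields one of method II.

Section 2 fixes the notation. Section 3 gives a general bound on the number of complementary cones a line can meet. Section 4 constructs the matrices, and Section 5 proves the implication that does hold. Section 6 draws the consequence for Klee–Minty cubes and discusses earlier work.

## 2. Notation and background.

We write $[n]=\{1,\dots,n\}$ and $e=(1,\dots,1)^T$. Vectors carry the maximum norm, and matrices the induced norm, which is the largest absolute row sum.

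A *complementary basis* $B$ has $I_{\cdot j}$ or $-M_{\cdot j}$ as its $j$-th column. We put $\sigma_j=1$ in the first case and $\sigma_j=-1$ in the second. Its *complementary cone* is $\operatorname{pos}B=\{Bv:v\ge0\}$. A point $q$ is interior to this cone exactly when $B^{-1}q>0$.

For $0\le \nu<2^n$ write $\nu=\sum_j b_j2^{n-j}$ with binary digits $b_j$. Let $B^\nu$ be the basis determined by

$$\sigma_1\sigma_2\cdots\sigma_j=(-1)^{b_j},\qquad j\in[n]. \tag{1}$$

This is the Gray code numbering used in [6]. Changing column $j$ complements the digits $b_j,\dots,b_n$. It therefore increases $\nu$ exactly when $b_j=0$.

Method II starts from $B^0=I$. At a basis $B$ it changes the column with the largest index $j$ for which $(B^{-1}q)_j<0$, and it stops if there is none.

**Definition.** The problem $(q,M)$ has the *Gray sign pattern* if, for all $\nu$ and $j$, the number $((B^\nu)^{-1}q)_j$ is negative when $b_j=0$ and positive when $b_j=1$.

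On such a problem method II selects the last zero digit of $\nu$. Complementing it and all later digits produces $\nu+1$. Hence the method visits $B^0,B^1,\dots,B^{2^n-1}$ in order.

Method I, in parametric form with covering vector $d>0$, follows the solution of $(q+td,M)$ as $t$ decreases from a large value to 0. In the nondegenerate case the line $q+td$ passes through the interior of the cone of each basis used, and no basis recurs. We assume that degeneracy is resolved lexicographically, which amounts to a small perturbation of $q$.

**Definition.** For a P-matrix $M$, let $L(M)$ be the largest number of complementary cones whose interiors are met by a single line.

Thus method I makes fewer than $L(M)$ changes of complementary basis, whatever $q$ and $d>0$ may be. Murty's example shows that $L(M(n))=2^n$.

## 3. Properties of the function $L$.

We begin with three elementary facts.

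**Proposition 1.** Let $M$ be a P-matrix.

(i) If $D$ and $D'$ are positive diagonal matrices, then $L(DMD')=L(M)$.

(ii) If $M'$ is sufficiently close to $M$, then $L(M)\le L(M')$.

(iii) If $\|B^{-1}\|\le E$ for all complementary bases $B$, then the solutions $(w,z)$ of $(q,M)$ and $(q',M)$ differ by at most $E\|q-q'\|$.

*Proof.* The map $D$ carries the cones of $M$ onto those of $DMD'$, which gives (i). Finitely many strict inequalities $B^{-1}(q+td)>0$ survive a small change of $M$, which gives (ii). For (iii), cut the segment from $q$ to $q'$ into finitely many pieces, each lying in one cone, and add the changes over the pieces. □

Our bound on $L(M)$ applies when a solution of $w=Mz$ cannot be concentrated on a sparse set of indices. Sparseness is measured around a given index.

**Definition.** Let $c\in\Lambda\subseteq[n]$ and $J\subseteq\Lambda$. We say $J$ is *$\kappa$-thin at $c$ in $\Lambda$* if $|J\cap H|\le\kappa|\Lambda\cap H|$ for every interval $H$ of integers containing $c$.

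For $\kappa<1$ this implies $c\notin J$.

**Proposition 2.** If $\Lambda\ne\emptyset$, $J\subseteq\Lambda$ and $|J|\le|\Lambda|/240$, then $J$ is $\frac1{120}$-thin at some $c\in\Lambda$.

*Proof.* Otherwise $\Lambda$ is covered by intervals $H$ with $|\Lambda\cap H|<120|J\cap H|$. In a minimal subcover no integer lies in three intervals. Summing over this subcover gives $|\Lambda|<240|J|$. □

**Definition.** Let $E$ be a positive integer. A P-matrix $T$ is *$E$-rigid at $c$* if it has the following two properties.

(A) $\|[I,-T]\|\le E$, and $\|B^{-1}\|\le E$ for every complementary basis $B$.

(B) Whenever $J$ is $\frac1{40}$-thin at $c$ in $\Lambda$, and $w,z\in R^n$ satisfy $w=Tz$ and $w_lz_l=0$ for all $l\notin\Lambda$, we have

$$\|(w,z)\|\le E\max_{l\in\Lambda\setminus J}\max\{|w_l|,|z_l|\}.$$

The vectors in (B) are not required to be nonnegative.

**Proposition 3.** Let $M$ be a P-matrix of order $n\ge2$. Suppose that for each $c\in[n]$ there is a positive diagonal matrix $D_c$ such that $D_cMD_c^{-1}$ is $E$-rigid at $c$. Then

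$$L(M)\le(15000\,n^4E^6)^{\lceil240\ln n\rceil}.$$

*Proof.* Fix a line $q+td$. For each cone whose interior it meets, choose one value of $t$ giving an interior point. Call these values *samples*, and call a set of consecutive samples a *run*. An index $j$ is *live* in a run if $w_j$ is basic at one of its samples and $z_j$ at another. Let $\Lambda(R)$ be the set of indices live in $R$.

Fix a run $R$ with $\Lambda=\Lambda(R)\neq\emptyset$. Call a subrun $R'$ *full* if $|\Lambda\setminus\Lambda(R')|\le|\Lambda|/240$. The main point is that

$$R\text{ contains at most }P=7000\,n^4E^6\text{ pairwise disjoint full subruns.} \tag{2}$$

*Step 1: classification.* Let $R_p$, $p=1,2,\dots$, be disjoint full subruns, listed from left to right, and put $J_p=\Lambda\setminus\Lambda(R_p)$. For each $p$ choose a sample $t_p\in R_p$. By Proposition 2, choose $c\in\Lambda$ at which $J_p$ is $\frac1{120}$-thin.

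Replacing $M,q,d$ by $D_cMD_c^{-1},D_cq,D_cd$ multiplies $w$ and $z$ by $D_c$ and leaves the choice of basic variables unchanged. In this scaled problem, choose $j\in\Lambda(R_p)$ whose basic variable at $t_p$ is largest, and call its value $\mu_p>0$.

The pairs $(c,j)$ divide the subruns into at most $n^2$ classes. Fix a class with at least two members. In Steps 2 and 3 we consider only this class and use its scaled data, writing $T=D_cMD_c^{-1}$ and $A=[I,-T]$.

*Step 2: a linear approximation.* Let $u_p\in R^{2n}$ be the solution at $t_p$ divided by $\mu_p$, and put $\tau_p=(1,t_p)/\mu_p\in R^2$. With $r(a,b)=aq+bd$ we have $Au_p=r(\tau_p)$. The components of $u_p$ belonging to indices in $\Lambda(R_p)$ are at most 1, and the basic variable of index $j$ equals 1.

Choose members $\alpha,\beta$ of the class that maximize $|\det(\tau_\alpha,\tau_\beta)|$. The maximum is positive because the $t_p$ are distinct. By Cramer's rule, every $\tau_p$ is a combination of $\tau_\alpha$ and $\tau_\beta$ with coefficients in $[-1,1]$.

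Let $\ell:R^2\to R^{2n}$ be the linear map with $\ell(\tau_\alpha)=u_\alpha$ and $\ell(\tau_\beta)=u_\beta$. Then $A\ell=r$, so $u_p-\ell(\tau_p)$ lies in the kernel of $A$. For $l\notin\Lambda$, the same member of the pair $w_l,z_l$ vanishes in $u_p$, $u_\alpha$ and $u_\beta$. The set $J=J_p\cup J_\alpha\cup J_\beta$ is $\frac1{40}$-thin at $c$. On $\Lambda\setminus J$ the components of $u_p-\ell(\tau_p)$ have modulus at most 3. Hence (B) gives

$$\|u_p-\ell(\tau_p)\|\le3E. \tag{3}$$

*Step 3: an arrangement of lines.* For each component $\ell_g$ of $\ell$ that is not identically zero, draw the lines in $R^2$ on which $\ell_g$ equals an integer multiple of $1/(2E^2)$ lying in $[-3E,5E]$. There are at most $Q=34nE^3$ lines. They divide the plane into at most $2Q^2+1\le3Q^2$ relatively open faces of dimensions 0, 1 and 2. We claim that no face contains three of the points $\tau_p$.

Suppose a face contains $\tau_p,\tau_{p'},\tau_{p''}$, where $p<p'<p''$. By (3), each $\ell_g$ is at least $-3E$ at these points. So for each $g$, either $\ell_g(\tau_p)$ and $\ell_g(\tau_{p''})$ both exceed $5E$, or they differ by at most $1/(2E^2)$. Call $g$ *large* in the first case.

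Let $v$ agree with $\ell(\tau_{p''})-\ell(\tau_p)$ in the large components and vanish in the others. For $0\le\theta\le1$ put

$$\hat u=u_p+\theta v,\qquad \tau=(1-\theta)\tau_p+\theta\tau_{p''}.$$

For large $g$, (3) gives $(u_p)_g>2E$ and $\hat u_g\ge\ell_g(\tau)-3E>2E$. The other components of $\hat u$ are those of $u_p$. Thus $\hat u$ is nonnegative and has the same support as $u_p$, so it solves $(A\hat u,T)$. The basic variable of index $j$ equals 1 in $u_p$. It is therefore not large, and it equals 1 in $\hat u$.

By (A), $\|r(\tau)-A\hat u\|\le1/(2E)$. By Proposition 1(iii), that same variable is at least $\frac12$ in the solution of $(r(\tau),T)$. As $\theta$ runs from 0 to 1, the vector $r(\tau)$ is a positive multiple of $q+td$, with $t$ running from $t_p$ to $t_{p''}$. So $j$ is not live in $R_{p'}$, which contradicts the definition of the class.

Each class therefore has at most $6Q^2\le7000n^2E^6$ members. This proves (2).

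*Step 4: the recursion.* For real $x\ge0$, let $f(x)$ be the largest size of a run with at most $x$ live indices. Distinct samples have distinct bases, so $f(x)=1$ for $x<1$.

Cut $R$ from left to right into shortest possible full subruns, followed by a remainder that is empty or not full. By (2) there are at most $P+1$ pieces. The remainder has at most $\frac{239}{240}|\Lambda|$ live indices, and so does each full piece once its last sample is removed. Hence

$$f(x)\le(P+1)\left(f\!\left(\tfrac{239}{240}x\right)+1\right)\le15000\,n^4E^6\,f\!\left(\tfrac{239}{240}x\right).$$

Starting from $x=n$, the argument falls below 1 after $\lceil240\ln n\rceil$ applications. □

## 4. Application to perturbations of Murty's matrix.

Throughout this section $n\ge8$, and

$$h=\lfloor\log_2(n+1)\rfloor,\qquad E_0=n^{20+29h},\qquad \Gamma(n)=(10^6n^4E_0^6)^{\lceil240\ln n\rceil}.$$

Note that $\Gamma(n)=\exp(O(\log^3n))$.

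**Theorem 1.** For every $n\ge8$ there exist

(i) a rational lower triangular matrix $M$ with unit diagonal and $\|M-M(n)\|\le n^{-10}$, and

(ii) a rational symmetric positive definite matrix $F$ with positive entries,

such that $(-e,M)$ and $(-e,F)$ have the Gray sign pattern, while $L(M)\le\Gamma(n)$ and $L(F)\le\Gamma(n)$.

We construct $M$ in Section 4.1. In Section 4.2 we construct $F$ and prove both bounds.

### 4.1 Triangular matrices.

Let $N$ be the matrix with ones immediately below the diagonal and zeros elsewhere. Then $M(n)=(I-N)^{-1}(I+N)$. For strictly lower triangular $C$ define

$$M_C=(I-C-N)^{-1}(I-C+N).$$

This matrix is lower triangular with unit diagonal, and hence is a P-matrix. In the variables $x=w-z$ and $y=w+z$, the equation $w-M_Cz=q$ becomes

$$x-Cx-Ny=(I-C-N)q. \tag{4}$$

The behavior of method II is stable under all small perturbations of this kind.

**Lemma 1.** If $\|C\|\le n^{-13}$, then $\|M_C-M(n)\|\le n^{-10}$, every complementary basis of $M_C$ satisfies $\|B^{-1}\|\le6n$, and $(-e,M_C)$ has the Gray sign pattern.

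*Proof.* Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Since $\|(I-N\Sigma)^{-1}\|\le n$, we have $\|(I-C-N\Sigma)^{-1}\|\le2n$. The identity

$$(I-C-N)(M_C-M(n))=C(M(n)-I)$$

now gives $\|M_C-M(n)\|\le4n^{-11}\le n^{-10}$.

For the basis with signs $\sigma$, the vector of basic variables is $y=\Sigma x$. By (4),

$$(I-C-N\Sigma)x=(I-C-N)q,$$

and so $\|y\|\le6n\|q\|$.

Take $q=-e$. For $C=0$ the solution is $x^0_j=-\sigma_1\cdots\sigma_{j-1}$. In general $(I-C-N\Sigma)(x-x^0)=C(e+x^0)$, so $\|x-x^0\|\le4n^{-12}<1$. Thus $y_j$ has the sign of $-\sigma_1\cdots\sigma_j$. By (1), this is the Gray sign pattern. □

Murty's own matrix is far from rigid. When $C=0$ and $q=0$, equation (4) is solved by $y_l=x_{l+1}=1$ with all other components zero. We shall choose $C$ so that such a local disturbance is felt in many later rows. A random matrix supplies this effect. Unequal weights then prevent the $2^n$ choices of signs $\sigma$ from cancelling it.

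**Definition.** A strictly lower triangular $n\times n$ matrix $Y$ with entries in $[-1,1]$ is *spreading* if the following holds for every integer $s\ge1$. If $v$ has at most $s$ nonzero entries, $\|v\|\le n^5$, and $|v_l|=1$, then fewer than $8s$ indices $p>l$ satisfy $|(Yv)_p|\le n^{-3}$.

**Lemma 2.** Let the entries of $Y$ below the diagonal be independent and uniform on the multiples of $n^{-3}$ in $[-1,1]$. Then $Y$ is spreading with probability greater than $0.9$.

*Proof.* Suppose that $v$, $l$ and a set of $8s$ rows violate the definition. Round the entries of $v$ toward zero to multiples of $n^{-4}$. The resulting vector $v'$ has $|v'_l|=1$ and satisfies $|(Yv')_p|\le2n^{-3}$ in those rows.

There are at most $(3n^{10})^s$ choices of $v'$ and at most $n^{8s}$ choices of rows. Fix these choices, together with an index $l$ that precedes the rows and has $|v'_l|=1$. Conditioning on all entries of row $p$ except $Y_{pl}$ shows that the inequality in that row has probability at most $5/(2n^3+1)\le3n^{-3}$. The rows are independent. The probability of any violation is therefore at most

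$$\sum_{s\ge1}\left(3n^{10}\cdot n^8\cdot3^8n^{-24}\right)^s=\sum_{s\ge1}(3^9n^{-6})^s<0.1. \qquad\square$$

**Definition.** Weights $\omega_1,\dots,\omega_n\in[n^{-12h},1]$ are *graded* if every nonempty interval of $[n]$ has an element, called its *peak*, whose weight is at least $n^{12}$ times that of each other element of the interval. A matrix $C$ is *admissible* if

$$C_{ji}=n^{-14}\omega_jY_{ji}\omega_i$$

for some graded weights and some spreading $Y$.

An admissible matrix has $\|C\|\le n^{-13}$, so Lemma 1 applies to it.

For a square matrix $X$, let $X^\sharp$ be its transpose with the order of the indices reversed, so that $X^\sharp_{ji}=X_{n+1-i,\,n+1-j}$. This operation reverses products and fixes $N$.

**Lemma 3.** There are rational admissible matrices $C$ and $\tilde C$ with $M_C^\sharp=M_{\tilde C}$.

*Proof.* For $l\in[n+1]$ put $\omega_l=n^{12(a_l-h)}$, where $2^{a_l}$ is the largest power of 2 dividing $l$. On any interval, $a_l$ has a unique maximizer. Hence both $(\omega_1,\dots,\omega_n)$ and $(\omega_{n+1},\dots,\omega_2)$ are graded.

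Choose $Y_{ji}$ for $1\le i<j\le n+1$ independently, with the distribution of Lemma 2, and put $\hat C_{ji}=n^{-14}\omega_jY_{ji}\omega_i$. Define strictly lower triangular $n\times n$ matrices by

$$C_{ji}=\hat C_{ji},\qquad \tilde C_{ji}=\hat C_{n+2-i,\,n+2-j}\qquad(1\le i<j\le n).$$

By Lemma 2, both are admissible with probability greater than $0.8$. Fix such an outcome.

We have $\tilde CN=NC^\sharp$, because the $(j,i)$ entry of each side is $C_{n+1-i,\,n+2-j}$ for $j\ge i+2$ and is zero otherwise. Put $G=(I-C)^{-1}N$, so that $M_C=(I-G)^{-1}(I+G)$. Then

$$G^\sharp=N(I-C^\sharp)^{-1}=(I-\tilde C)^{-1}N.$$

Therefore $M_C^\sharp=(I-G^\sharp)^{-1}(I+G^\sharp)=M_{\tilde C}$. □

The next lemma establishes property (B) for the indices to the left of $c$.

**Lemma 4.** Let $C$ be admissible, and let $J$ be $\frac1{40}$-thin at $c$ in $\Lambda$. Suppose the numbers $w_l,z_l$ $(l<c)$ satisfy the first $c-1$ equations of $w=M_Cz$. Suppose also that $w_lz_l=0$ when $l\notin\Lambda$, and that $|w_l|,|z_l|\le1$ when $l\in\Lambda\setminus J$. Then $|w_l|,|z_l|\le E_0$ for all $l<c$.

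*Proof.* By (4) and triangularity, with $y_0=0$,

$$x_l=y_{l-1}+(Cx)_l \tag{5}$$

for $l<c$. Define $x_c$ so that (5) also holds for $l=c$.

Let $\lambda_1<\dots<\lambda_m=c$ be the elements of $\Lambda$ up to $c$, and put $\lambda_0=0$. Call $H_a=\{\lambda_{a-1}+1,\dots,\lambda_a\}$ the $a$-th *gap*, and call $\lambda_{a-1}$ and $\lambda_a$ its left and right *ends*. For $l<c$ outside $\Lambda$ we have $y_l=\pm x_l$. So (5) gives signs $\varepsilon_l=\pm1$ such that

$$\varepsilon_lx_l=y_{\lambda_{a-1}}+\sum_{i\in H_a,\ i\le l}\varepsilon_i(Cx)_i\qquad(l\in H_a). \tag{6}$$

Put $\xi_l=\omega_lx_l$, so that $(Cx)_i=n^{-14}\omega_i(Y\xi)_i$.

Give the gap $H_a$, and each $l$ in it, the *level* $k(l)=\lfloor\log_2(m-a+1)\rfloor\le h$. Levels are nonincreasing from left to right. Choose $l^*\le c$ maximizing $n^{5k(l)}|\xi_l|$, and put $k=k(l^*)$ and $Z=|\xi_{l^*}|$. We claim that

$$Z\le n^{19+12h}. \tag{7}$$

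Suppose not. Let $W$ be the set of indices of level at least $k-1$. It is an initial segment consisting of whole gaps. By the choice of $l^*$, we have $|\xi_l|\le n^5Z$ on $W$, and $|\xi_l|\le n^{-5}Z$ at levels above $k$. Thus $|(Y\xi)_i|\le n^6Z$ for $i\in W$, and (6) gives

$$|\varepsilon_lx_l-y_{\lambda_{a-1}}|\le n^{-7}Z\qquad(l\in H_a\subseteq W). \tag{8}$$

Call an index *marked* if it is the peak of a gap whose left end lies in $J$. We first show that

$$|\xi_l|\le3n^{-7}Z\quad\text{for every unmarked }l\in W. \tag{9}$$

If the left end of the gap containing $l$ is not in $J$, then $|y_{\lambda_{a-1}}|\le2\le2n^{-7}Z$, and (9) follows from (8). Otherwise $l$ differs from the peak $p$ of its gap. Then (8) gives $|x_l|\le|x_p|+2n^{-7}Z$, and so

$$|\xi_l|\le n^{-12}|\xi_p|+2n^{-7}Z\le3n^{-7}Z.$$

This proves (9). In particular, $l^*$ is marked.

Consider the last $2^{k+1}$ of the indices $\lambda_1,\dots,\lambda_m$, or all of them if there are fewer. They include every nonzero end of a gap of level $k$ or $k-1$. Let $s$ of them belong to $J$. Since $l^*$ is marked and $J$ is thin,

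$$1\le s\le2^{k+1}/40.$$

Hence $k\ge5$, and there are exactly $2^{k-1}\ge10s$ gaps of level $k-1$. An index is an end of at most two gaps. So at least $8s$ gaps of level $k-1$ have both ends in $\Lambda\setminus J$, and these ends are less than $c$.

Let $H_a$ be one of these gaps, and let $p$ be its peak. Then $p>l^*$. Equation (6) with $l=\lambda_a$ gives

$$\Big|\sum_{i\in H_a}\varepsilon_in^{-14}\omega_i(Y\xi)_i\Big|\le4.$$

Isolating the term of the peak, we obtain

$$|(Y\xi)_p|\le4n^{14+12h}+n\cdot n^{-12}\cdot n^6Z\le5n^{-5}Z. \tag{10}$$

Let $v\in R^n$ agree with $\xi/Z$ at the marked indices of levels $k$ and $k-1$, and vanish elsewhere. It has at most $s$ nonzero entries, $\|v\|\le n^5$, and $|v_{l^*}|=1$. By (9) and the bound at levels above $k$, we have $|\xi_l/Z-v_l|\le n^{-5}$ throughout $W$. Therefore (10) yields

$$|(Yv)_p|\le5n^{-5}+n^{-4}\le n^{-3}$$

for at least $8s$ indices $p>l^*$. This is impossible because $Y$ is spreading, and (7) is proved.

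For all $l\le c$ it follows that $|\xi_l|\le n^{5h}Z$, and hence that $|x_l|\le n^{19+29h}$. By (5), $|y_l|\le2n^{19+29h}$ for $l<c$. Since $w=(y+x)/2$ and $z=(y-x)/2$, the lemma follows. □

### 4.2 Symmetric matrices.

Fix $C$ and $\tilde C$ as in Lemma 3, and let $M=M_C=(m_{ji})$. By Lemma 1, the entries of $M$ below the diagonal lie between 1 and 3. For $\rho>0$ define a symmetric matrix $S=S(\rho)$ and diagonal matrices $D_c$ by

$$S_{ji}=S_{ij}=\rho^{\,j-i}m_{ji}\quad(i\le j),\qquad D_c=\operatorname{diag}\big(\rho^{|l-c|}\big)_{l\in[n]}.$$

Since $S\to I$ as $\rho\to0$, the matrix $S$ is positive definite for small $\rho$.

**Lemma 5.** For all sufficiently small $\rho>0$ and all $c\in[n]$, the matrix $D_cSD_c^{-1}$ is $2E_0$-rigid at $c$. Moreover, $D_nSD_n^{-1}\to M$ as $\rho\to0$.

*Proof.* In the $(j,i)$ entry of $D_cSD_c^{-1}$, the exponent of $\rho$ is $|j-c|+|j-i|-|i-c|$. This is zero when $j$ lies between $i$ and $c$, inclusive, and is positive otherwise. So the matrix converges to a limit $T_c$ of the following form:

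- the rows before $c$ are those of $M$;
- the rows after $c$ are those of $M^T$;
- row $c$ has diagonal entry 1, and its other entries lie between 1 and 3.

In particular, $T_n=M$. In the index order $1,\dots,c-1,n,\dots,c+1,c$, the matrix $T_c$ is triangular with unit diagonal, so it is a P-matrix.

The equations of $w-T_cz=q$ before $c$ form a leading subsystem for $M_C$. Those after $c$, read backwards, form a leading subsystem for $M_C^\sharp=M_{\tilde C}$. By Lemma 1, in any complementary basis the basic variables of index other than $c$ have modulus at most $6n\|q\|$. Row $c$ then bounds the remaining one by $(1+18n^2)\|q\|$. Also $\|[I,-T_c]\|\le3n+1$. So $T_c$ satisfies (A) with constant $E_0$.

For (B), note that $c\in\Lambda\setminus J$, so $w_c$ and $z_c$ occur on the right-hand side of the required inequality. Apply Lemma 4 to $C$ for the indices before $c$. Apply it to $\tilde C$, with the order reversed, for those after $c$. By homogeneity, $T_c$ satisfies (B) with constant $E_0$.

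For small $\rho$, property (A) with constant $2E_0$ follows by continuity. Suppose (B) with constant $2E_0$ failed along a sequence $\rho\to0$. Normalize the offending vectors $(w,z)$ to have norm 1. Pass to a subsequence on which $c,\Lambda,J$ are fixed and the vectors converge. The limit has norm 1, satisfies $w=T_cz$, and has $w_lz_l=0$ outside $\Lambda$. Its components on $\Lambda\setminus J$ have modulus at most $1/(2E_0)$. This contradicts (B) for $T_c$. □

*Proof of Theorem 1.* Take $\rho$ small and rational. Lemma 5 and Proposition 3 give $L(S)\le\Gamma(n)$. By Proposition 1(i) and (ii),

$$L(M)\le L(D_nSD_n^{-1})=L(S)\le\Gamma(n).$$

The other assertions about $M$ are in Lemma 1.

Put $F=D_nSD_n$. This matrix is rational, symmetric and positive definite, and its entries are positive. By Proposition 1(i), $L(F)=L(S)$. The Gray sign pattern consists of finitely many strict inequalities, so it passes from $(-e,M)$ to $(-e,D_nSD_n^{-1})$ when $\rho$ is small. Finally, $F=(D_nSD_n^{-1})D_n^2$, and a positive scaling of the columns does not change the sign of any basic variable. □

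## 5. A condition for achieving the Gray code with method II.

In the examples of Murty and Fathi, method I uses the covering vector $e$, and method II uses the right-hand side $-e$. The following simple observation accounts for this, and answers the other half of our question.

**Theorem 2.** Let $M$ be a P-matrix. Suppose that, as $t$ increases, the line $\bar q-td$ meets the interiors of $\operatorname{pos}B^0,\dots,\operatorname{pos}B^{2^n-1}$ in this order. Then $(-d,M)$ has the Gray sign pattern, and so method II visits the same bases in the same order.

*Proof.* Let $B=B^\nu$, and let $B'$ be obtained from it by changing column $j$. Since $M$ is a P-matrix, $\det B$ and $\det B'$ have opposite signs. For every vector $r$, Cramer's rule gives

$$(B^{-1}r)_j\det B=((B')^{-1}r)_j\det B'.$$

Hence the linear function $\varphi(r)=(B^{-1}r)_j$ is positive in the interior of $\operatorname{pos}B$ and negative in the interior of $\operatorname{pos}B'$. Its slope along the line is $\varphi(-d)$. This slope is negative if $B'$ comes after $B$, that is, if $b_j=0$. It is positive if $B'$ comes before $B$. □

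## 6. Some connections with other literature.

Cottle [6] pointed out that the Klee–Minty path [12] is also a Gray code, and wondered how close the connection is. Theorem 1 bears on this. A *shadow* of a polytope is its image under a linear map to $R^2$.

**Corollary.** Let $n\ge8$, and let $M$ be the triangular matrix of Theorem 1. Then

$$K=\{\xi\in R^n:\ \xi\ge0,\ \ (M^T\xi)_i\le4^{n-i}\ \text{ for } i\in[n]\}$$

is a combinatorial $n$-cube. The function $e^T\xi$ increases strictly along the Gray code path through its $2^n$ vertices. Every shadow of $K$ has at most $2\Gamma(n)$ vertices.

*Proof.* The constraints of index $i$ read $0\le\xi_i\le4^{n-i}-\sum_{j>i}m_{ji}\xi_j$. Given the constraints of larger index, this upper bound is at least $4^{n-i}-3\sum_{j>i}4^{n-j}=1$. Thus $K$ is combinatorially an iterated prism, and hence a cube. Its outer normals are $-I_{\cdot i}$ and $M_{\cdot i}$, so the normal cones of its vertices are the cones $-\operatorname{pos}B$.

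At the vertex of $B$ we have $e=\sum_jv_j(-B_{\cdot j})$, where $v=B^{-1}(-e)$. The edge leaving the $j$-th tight facet therefore increases $e^T\xi$ exactly when $v_j<0$. The Gray sign pattern now gives the path.

A small change in a projection cannot decrease the number of vertices of the shadow. We may therefore assume that the projection $\xi\mapsto(a^T\xi,b^T\xi)$ has rank 2 and collapses no edge. Each vertex of the shadow then comes from one vertex of $K$, which is the unique maximizer of $(\pm a+tb)^T\xi$ for some sign and some $t$. Each of the two lines $-(\pm a+tb)$ meets the interiors of at most $L(M)$ cones. □

With $M(n)$ in place of $M$, the polytope $K$ is a standard form of the Klee–Minty cube, and Murty's line gives it a shadow with $2^n$ vertices. Exponential shadows were constructed by Murty [17] and Goldfarb [9], and treated systematically by Amenta and Ziegler [1]. The closest result to the Corollary is that of Gärtner, Helbling, Ota and Takahashi [8], who exhibit a shadow with all $2^n$ vertices for the usual sparse Klee–Minty cube. The Corollary shows that exponential shadows are not forced by the oriented graph of that cube. Black and Xue [4] go in the opposite direction, constructing polytopes on which every coherent monotone path for a given objective is exponentially long. We know of no earlier subexponential bound on $L(M)$ for matrices on which method II takes $2^n-1$ pivots.

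The idea that perturbation shortens parametric paths is due to Spielman and Teng [19]; see Bach and Huiberts [3] for sharper bounds. Those results concern expected lengths, with the plane of projection fixed beforehand or chosen at random. Theorem 1 treats all lines at once, but needs a specially weighted perturbation.

Quasi-polynomial bounds for all projections are known in other settings. The best known is Gusfield's $n^{O(\log n)}$ bound for parametric shortest paths [10]; see also Hrubeš and Yehudayoff [11]. The recursion in Step 4 of Proposition 3 has the same shape as his. Triangular network matrices cannot replace our construction, however. If a lower triangular matrix with unit diagonal has the Gray sign pattern for some $q$, then comparing the signs of $w_3$ in the four bases with $\sigma_3=\dots=\sigma_n=1$ gives $0<m_{31}<m_{21}m_{32}$. Its entries therefore cannot all be $0$ or $\pm1$.

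Several tools used above are standard. The substitution $x=w-z$, $y=w+z$ turns a complementarity problem into an absolute value equation [14]. The choice of a pair with largest determinant is Auerbach's device, known in computer science as a barycentric spanner [2]. Proposition 2 is the discrete Hardy–Littlewood maximal inequality. Property (B) and Lemma 2 are patterned on the restricted isometry conditions and net arguments of sparse recovery [5].

We leave three questions open. Can $\Gamma(n)$ be replaced by a polynomial, or does the Gray sign pattern force $L(M)$ to be superpolynomial? Can the matrices of Theorem 1 be written down explicitly? And does an exponential value of $L(M)$, short of $2^n$, force an exponential run of method II for some right-hand side and some ordering of the indices?
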